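# Optimal Gradient-Variation Interval Regret, Independent of the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how the regret of an online learner on an interval $I=[r,s]$ depends on the gradient variation $V_I$ of smooth convex losses. We give an algorithm whose regret on every interval is $O\big(\sqrt{V_I\log(V_{[1,s]}/V_I)}+\log V_{[1,s]}\big)$. Neither the horizon nor the cumulative loss appears in this bound, even inside a logarithm. The same algorithm enjoys the corresponding small-loss and worst-case bounds. This improves the main theorem of Xie, Wang, Zhao and Zhou (2026) and answers their open question with a rate smaller than the one they proposed. The algorithm queries one gradient per round, uses no function values, and needs neither the Lipschitz constant nor the smoothness constant. We also prove that both terms of the bound are necessary for any algorithm that keeps the optimal static regret. The main tool is a negative movement term that holds on every interval and lets the learner certify, from its own gradients, that the losses have varied. The results extend to interval dynamic regret and to the stochastically extended adversarial model.

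## I. Introduction

In online convex optimization (OCO) [2], a learner picks $x_t$ from a convex set $\mathcal X$ in each round $t\in[T]$ and then pays $f_t(x_t)$ for a convex loss $f_t$. In a changing environment, a natural goal is small *interval regret* [3], [4],
$$\text{I-Reg}_I=\sum_{t\in I}f_t(x_t)-\min_{x\in\mathcal X}\sum_{t\in I}f_t(x),$$
on all intervals $I=[r,s]\subseteq[T]$ at once. The worst-case bound $O(\sqrt{|I|\log T})$ [5] can be refined for smooth losses through the *small loss* and the *gradient variation*,
$$F_I=\min_{x\in\mathcal X}\sum_{t\in I}f_t(x),\qquad V_I=\sum_{t=r+1}^s\sup_{x\in\mathcal X}\|\nabla f_t(x)-\nabla f_{t-1}(x)\|^2 .$$
We write $V_T=V_{[1,T]}$ and $F_T=F_{[1,T]}$. In informal bounds, $\log x$ means $\ln(e+x)$.

Xie et al. [1] obtained the first interval regret bound in terms of $V_I$. Given the Lipschitz constant $G$ and the smoothness constant $L$, their algorithm achieves
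$$O\Big(\min\Big\{\sqrt{\min\{V_I,F_I\}\log F_I\log F_{[1,s]}},\ \sqrt{|I|\log T}\Big\}\Big),\tag{1}$$
where an additive $\log F_I\log F_{[1,s]}$ is suppressed. The logarithms involve the cumulative loss, so (1) can diverge with $T$ even when the total variation is bounded. Remark 1 of [1] asks whether the two quantities can be decoupled, giving
$$O\Big(\min\Big\{\sqrt{V_I\log V_I\log V_T},\ \sqrt{F_I\log F_I\log F_T},\ \sqrt{|I|\log T}\Big\}\Big).\tag{2}$$
The difficulty is that a learner with one gradient per round cannot observe the variation. A change from $\nabla f_{t-1}(x_{t-1})$ to $\nabla f_t(x_t)$ may come from the environment or from the learner's own movement.

We answer this question and identify the optimal rate, which is smaller than (2). For $K>0$, define
$$\mathcal R_K(v,V)=\sqrt{v\ln\Big(e+\frac Vv\Big)}+K\ln\Big(e+\frac V{K^2}\Big),\tag{3}$$
where the first term is zero at $v=0$. This function is nondecreasing in $v$ and in $V$. On a domain of diameter $D$, our algorithm has regret $O(D\,\mathcal R_{G+LD}(V_I,V_{[1,s]}))$ on every interval. Table I compares the results.

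**Table I.** Regret bounds with $G,L,D$ treated as constants. Here $Q_I=\min\{V_I,LF_I\}$ and $Q_T=Q_{[1,T]}$. The path length $P_I$ and the quantity $Q_I^u$ are defined in Section VI. All algorithms know $D$.

| Measure | Work | Guarantee | Other inputs |
|---|---|---|---|
| Interval regret | [5] | $O(\sqrt{\lvert I\rvert\log T})$ | $G$ |
| | [10] | $O(\sqrt{\lvert I\rvert\log(T/\lvert I\rvert)})$ | $G,T$ |
| | [1, Thm. 1] | $O(\sqrt{Q_I\log F_I\log F_T}+\log F_I\log F_T)$ | $G,L$ |
| | **Theorem 1** | $O(\sqrt{Q_I\log(Q_T/Q_I)}+\log Q_T)$ | none |
| | **Theorem 3** | $\Omega(\sqrt{V_I\log(V_T/V_I)}+\log V_T)$, given optimal static regret | any |
| Interval dynamic regret | [1, Thm. 6] | $\widetilde O(\sqrt{(Q_I^u+P_I)(1+P_I)})$ | $L$, a guess of $G$ |
| | **Theorem 5** | $O(\sqrt{Q_I^u(P_I+\log(Q_T/Q_I^u))}+P_I+\log Q_T)$ | none |

Our technical contributions are as follows.

- **Stability on Every Interval.** We build an ensemble whose regret bound on each interval contains a negative movement term weighted by the prediction error. This weighting removes the need to know $L$. Section IV-C of [1] explains why negative movement terms are hard to obtain from the usual sleeping-expert ensembles.
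- **A Schedule Driven by Certified Variation.** Subtracting the movement term from the squared prediction error leaves an observable quantity. It controls the regret and, at scales above a constant times $LD$, is itself controlled by the gradient variation. Doubling on this quantity removes $T$ and $F_T$ from the bound.
- **A Matching Lower Bound.** An algorithm that beats the rate $\mathcal R_G$ must lose a polynomial factor in static regret. In particular, the additive $\log V_T$ is necessary even when $V_I=0$.

Section II reviews related work, and Section III gives the assumptions and the basic idea. Section IV presents the algorithm and the main theorem. Section V treats optimality, Section VI gives implications, and Section VII concludes. The longer proofs are in the Appendices.

## II. Related Work

### A. Non-Stationary Online Learning

Regret on all intervals was introduced to OCO in [3], and bounds scaling with the interval length were proved in [4], [5]. Aggarwal [10] obtained $O(\sqrt{|I|\log(T/|I|)})$ with known $G$ and $T$. That work also uses a change of measure to show that, under noisy gradients, such a logarithm is necessary for learners with optimal static regret. Our lower bound applies the same type of argument to gradient variation. Interval dynamic regret was studied in [11], [12], [1]. Optimal interval regret alone does not imply optimal dynamic regret [13].

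Our ensemble is a chain of two-expert combiners. This architecture comes from Kapralov and Panigrahy [14]. It was developed for switching costs by Daniely and Mansour [15] and by Zhang et al. [16], who chain gradient descent learners with different step sizes. Time-varying movement costs on every interval are studied in [17]. Our chain is optimistic, and its movement cost is the prediction error itself.

### B. Problem-Dependent Regret Bound

Small-loss bounds for smooth losses [18] were extended to intervals in [6], [7]. Gradient-variation bounds and optimistic mirror descent are due to [8], [9]. For ensembles, three methods are known to convert observed gradient differences into true variation. Zhao et al. [19] charge base learners for their movement. Yan et al. [20] use the Bregman divergence of the losses, and [1] follows this route. Yu and Zhao [21] add a fixed multiple of $x_t-x_{t-1}$ to the gradient and apply this to dynamic and universal regret. Our main algorithm is closest to the first method, and Theorem 4(b) borrows the third.

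Our combiner is an optimistic entropic update with a second-order correction, as in [22], [23]. It keeps its weight above a floor, a standard device for tracking [24], [25], [23].

### C. Lipschitz-Adaptive Algorithm

Algorithms that need no gradient bound include [26], [27], and Lipschitz-adaptive interval bounds appear in [1, Thms. 3 and 4]. We use the clipping technique of Cutkosky [27]. Our schedule doubles when an observed term of the regret bound exhausts a budget, an idea also used by AdaHedge [28].

## III. Preliminaries

### A. Assumptions

Norms are Euclidean, $\Pi$ is the projection onto $\mathcal X$, and $(x)_+=\max\{x,0\}$. The letter $C$ denotes a universal constant that may change from line to line.

**Assumption 1** (bounded domain). The set $\mathcal X\subset\mathbb R^d$ is compact and convex. Its diameter is at most $D>0$, and the learner knows $D$.

**Assumption 2** (bounded gradient). Each $f_t$ is convex and continuously differentiable, with $\|\nabla f_t\|\le G$ on $\mathcal X$ for some $G>0$.

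**Assumption 3** (smoothness). Each $\nabla f_t$ is $L$-Lipschitz on $\mathcal X$.

**Assumption 4** (self-bounding). On $\mathcal X$, we have $f_t\ge0$ and $\|\nabla f_t\|^2\le 2Lf_t$.

Assumption 4 is needed only for small-loss bounds. It holds for functions that are nonnegative and $L$-smooth on $\mathbb R^d$ [18], and it is the property used in [1]. Throughout, $K=G+LD$ unless $K$ is a free parameter.

### B. Basic Idea: Chained Online Ensemble

Optimistic gradient descent with constant step size $D/\lambda$ has regret $O(D\lambda+DA_I/\lambda)$ on every interval $I$, where $A_I$ is the sum of squared prediction errors on $I$. The task is therefore to use the right $\lambda$ on each interval.

Fix a top scale $\Lambda$ and let $\lambda_j=2^{-j}\Lambda$. Level $j$ of the chain mixes the learner of scale $\lambda_j$ with the output of level $j-1$. Its weight stays in $[4^{-j},1]$.

To follow learner $k$, level $k$ must raise its weight to one, which costs $O((k+1)D\lambda_k)$. Each faster level $j>k$ need only return to its floor, which costs $O(D\lambda_j)$, and these costs form a geometric series. The total overhead is $O(D\lambda_k\log(\Lambda/\lambda_k))$ and does not involve the number of rounds. It remains to choose $\Lambda$ online so that it is at most of order $K+\sqrt{V_{[1,t]}}$.

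## IV. Our Approach: Horizon-Free Gradient-Variation Interval Regret

### A. Basic Components

Let $g_t=\nabla f_t(x_t)$, and take the optimism $m_t=g_{t-1}$ with $g_0=0$. Starting from $B_0=0$, and reading $0/0$ as $0$, set
$$B_t=\max\{B_{t-1},\|g_t-m_t\|\},\qquad \bar g_t=m_t+\frac{B_{t-1}}{B_t}(g_t-m_t),\qquad a_t=\|\bar g_t-m_t\|.\tag{4}$$
Then $a_t=\min\{\|g_t-m_t\|,B_{t-1}\}$ and $\|g_t-\bar g_t\|=B_t-B_{t-1}$. We score a trajectory $z=(z_t)$ by the augmented loss
$$\ell_t(z)=\langle\bar g_t,z_t\rangle+a_t\|z_t-z_{t-1}\|.$$

Time is divided into epochs. Each epoch has a scale $\Lambda$ and its own copies of the variables below. Level $j\ge0$ has scale $\lambda_j=2^{-j}\Lambda$. It is *active* in round $t$ if $\lambda_j\ge B_{t-1}$, that is, if
$$j\le n_t:=\lfloor\log_2(\Lambda/B_{t-1})\rfloor .$$

**Base Algorithm.** Level $j$ runs optimistic gradient descent with step size $\eta_j=D/\lambda_j$:
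$$y_{t,j}=\Pi[\hat y_{t,j}-\eta_jm_t],\qquad \hat y_{t+1,j}=\Pi[\hat y_{t,j}-\eta_j\bar g_t].\tag{5}$$

**Meta Algorithm.** Let $z_{t,0}=y_{t,0}$, and let $[\cdot]_j$ denote clipping to $[4^{-j},1]$. For $j=1,\dots,n_t$ in order, compute
$$\mu_{t,j}=\frac{\langle m_t,y_{t,j}-z_{t,j-1}\rangle}{16D\lambda_j},\qquad p_{t,j}=\big[\hat p_{t,j}e^{-\mu_{t,j}}\big]_j,\qquad z_{t,j}=(1-p_{t,j})z_{t,j-1}+p_{t,j}y_{t,j}.\tag{6}$$
The decision is $x_t=z_{t,n_t}$. Write $y_j=(y_{t,j})_t$ and $z_j=(z_{t,j})_t$. Once $g_t$ is observed, compute
$$h_{t,j}=\frac{\ell_t(y_j)-\ell_t(z_{j-1})}{16D\lambda_j},\qquad \alpha_{t,j}=\frac{a_t}{16\lambda_j},\qquad \hat p_{t+1,j}=\big[\hat p_{t,j}e^{-h_{t,j}-16\alpha_{t,j}^2}\big]_j.\tag{7}$$

**Schedule.** Let $b_t=\|x_t-x_{t-1}\|$. The *certified variation* at scale $\lambda$ on an interval $J$ is
$$W_J(\lambda)=\sum_{t\in J}w_t(\lambda),\qquad w_t(\lambda)=a_t\Big(a_t-\frac{\lambda b_t}{6D}\Big)_+ .\tag{8}$$
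It is observable and nonincreasing in $\lambda$. An epoch ends when its certified variation at scale $\Lambda$ exceeds $\Lambda^2$, or when $B_t$ exceeds $\Lambda$.

### B. Overall Algorithm

> **Algorithm 1: CHAIR (CHAined Interval Regret minimization)**
>
> **Input:** $D$ and a point $x_0\in\mathcal X$. Set $\Lambda=Z=B_0=0$.
>
> For $t=1,2,\dots$:
> 1. If $B_{t-1}=0$, play $x_t=x_0$. Otherwise compute the predictions in (5) and (6) for the active levels, and play $x_t=z_{t,n_t}$.
> 2. Observe $g_t$ and compute (4).
> 3. If $B_{t-1}>0$, update the active levels by (5) and (7), and set $Z\leftarrow Z+w_t(\Lambda)$.
> 4. If $Z>\Lambda^2$ or $B_t>\Lambda$, set $\Lambda\leftarrow\max\{2\Lambda,B_t\}$ and $Z\leftarrow0$. A new epoch then begins in round $t+1$. Initialize its variables by $\hat y_{t+1,j}=y_{t,j}=z_{t,j}=x_t$ and $\hat p_{t+1,j}=p_{t,j}=4^{-j}$ for $j\le n_{t+1}$.

Step 4 ensures $\Lambda\ge B_{t-1}$ in round $t$. Hence, within an epoch, $n_t$ is nonnegative and nonincreasing.

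**Theorem 1.** *Under Assumptions 1–4, let $Q_J=\min\{V_J,LF_J\}$. For every interval $I=[r,s]$, CHAIR satisfies*
$$\text{I-Reg}_I\le CD\min\Bigg\{\sqrt{Q_I\ln\Big(e+\frac{Q_{[1,s]}}{Q_I}\Big)}+K\ln\Big(e+\frac{Q_{[1,s]}}{K^2}\Big),\ \ G\sqrt{|I|\ln\Big(e+\frac s{|I|}\Big)}\Bigg\}.$$
*Without Assumption 4, the same bound holds with $Q_J=V_J$. The second branch needs only Assumptions 1 and 2. Round $t$ uses one gradient and at most $2+\frac12\log_2t$ base learners.*

**Remark 1.** Treat $G,L,D$ as constants. Since $v\ln(e+V/v)\le v\ln(e+V)+1$, the first branch is $O(\sqrt{Q_I\log Q_{[1,s]}}+\log Q_{[1,s]})$. Theorem 1 therefore implies both (1) and (2), with additive logarithms suppressed as in [1], and it removes their factors $\log V_I$ and $\log F_I$. It also has two consequences that (1) lacks:

- If the total variation is bounded, the regret is bounded by one constant over all intervals and all horizons.
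- If $V_I$ is a constant fraction of $V_{[1,s]}$, the regret is $O(D\sqrt{V_I}+GD+LD^2)$, with no logarithm.

### C. Key Analysis of CHAIR

Theorem 1 follows from an inequality for linear losses that does not involve smoothness.

**Theorem 2.** *Under Assumption 1, run Algorithm 1 with arbitrary vectors $g_t,m_t$ such that $m_t=0$ whenever $B_{t-1}=0$. For every $I=[r,s]$, all $u_r,\dots,u_s\in\mathcal X$ with path length $P_I=\sum_{t=r+1}^s\|u_t-u_{t-1}\|$, and every positive $\lambda\ge B_s$,*
$$\sum_{t\in I}\langle g_t,x_t-u_t\rangle\le\lambda\Big[4P_I+525D+67D\ln\Big(1+\frac{W_{[1,s]}(\lambda)}{\lambda^2}\Big)\Big]+\frac{142D\,W_I(\lambda)}{\lambda}.\tag{9}$$

The choice $m_t=g_{t-1}$ is admissible, because $B_{t-1}=0$ then forces $g_{t-1}=\dots=g_0=0$.

Both the local and the global term in (9) use the certified variation. The local term does so because the chain has small regret for the augmented loss $\ell_t$, which leaves $-\sum_ta_tb_t$ in the bound. The global term does so because the schedule grows $\Lambda$ according to the same quantity. The next proposition bounds this quantity in three ways.

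**Proposition 1.** *Suppose Assumption 2 holds, $g_t=\nabla f_t(x_t)$, $m_t=g_{t-1}$ and $\lambda\ge2G$. For every interval $J$:*

1. *$W_J(\lambda)\le4G^2|J|$.*
2. *Under Assumption 3, if also $\lambda\ge12LD$, then $W_J(\lambda)\le\lambda^2+V_J$.*
3. *Under Assumption 4, $W_J(\lambda)\le\lambda^2+8L\sum_{t\in J}f_t(x_t)$.*

*Proof.* We always have $w_t(\lambda)\le a_t^2\le4G^2\le\lambda^2$. This proves part 1 and handles the first round of $J$ in parts 2 and 3.

For a later round, let $\delta_t=\sup_{x\in\mathcal X}\|\nabla f_t(x)-\nabla f_{t-1}(x)\|$. Then $a_t\le\delta_t+Lb_t$. If $\lambda\ge12LD$, it follows that
$$w_t(\lambda)\le(\delta_t+Lb_t)(\delta_t-Lb_t)_+\le\delta_t^2,\tag{10}$$
which proves part 2. For part 3, sum $a_t^2\le2\|g_t\|^2+2\|g_{t-1}\|^2$ and apply Assumption 4. ∎

The parameter $\lambda$ in (9) appears only in the analysis. We may therefore take it above $12LD$ although the algorithm does not know $L$. Optimizing over $\lambda$ gives Theorem 1, as detailed in Appendix A.

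## V. Towards Optimality in Gradient-Variation Interval Regret

### A. A Matching Lower Bound

A learner tuned to a single variation level $v$ has regret $O(\sqrt v+1)$ on all intervals with $V_I\le v$. A lower bound must therefore express a trade-off between intervals. It suffices to trade against the full horizon.

**Theorem 3.** *There is a universal $c>0$ with the following property. Let $\mathcal X$ be compact and convex with diameter exactly $D>0$. Let $G>0$, $v\ge0$ and $V\ge v+4G^2$, and put*
$$N=\frac V{v+4G^2},\qquad T=\Big\lfloor\frac V{4G^2}\Big\rfloor+1.$$
*Consider any algorithm, possibly randomized, that knows these parameters and sees all of $f_t$ after round $t$. There is a fixed sequence of $T$ affine losses, with gradient norm $G$ and $V_{[1,T]}\le V$, on which at least one of the following holds:*

1. *$\mathbb E[\text{I-Reg}_{[1,T]}]\ge cD\sqrt V\,N^{1/4}$.*
2. *Some interval $I$ has $V_I\le v$ and $\mathbb E[\text{I-Reg}_I]\ge cD\,\mathcal R_G(v,V)$.*

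Suppose an algorithm guarantees $\text{I-Reg}_I\le\phi(V_I,V_T)$ for a function $\phi$ that is nondecreasing in both arguments. Suppose also that $\phi$ keeps the static rate, meaning $\phi(V,V)\le AD\sqrt V$ for $V\ge4G^2$. Once $N>(A/c)^4$, the first alternative is impossible, so $\phi(v,V)\ge cD\,\mathcal R_G(v,V)$.

Thus the gradient-variation bound of Theorem 1 is optimal up to a universal constant when $LD=O(G)$. For larger $L$, its only excess is the additive term $LD^2\ln(e+V_{[1,s]}/K^2)$.

### B. The Role of the Smoothness Constant

With more information, this excess can be removed or made independent of the variation. Both variants below choose the optimism as a fixed point, in the spirit of implicit updates [29]. We make no claim about the cost of computing that point.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold.*

*(a) If the learner sees all of $f_t$ after round $t$, a variant of CHAIR that knows only $D$ satisfies, on every interval $I=[r,s]$,*
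$$\text{I-Reg}_I\le CD\,\mathcal R_G(V_I,V_{[1,s]}).$$

*(b) If Assumption 3 also holds and $G,L$ are known, a variant with one gradient query per round satisfies, on every interval $I=[r,s]$,*
$$\text{I-Reg}_I\le CD\,\mathcal R_G(V_I,V_{[1,s]})+CL^2D^3/G.$$

Part (a) matches Theorem 3 in all parameters and needs no smoothness. Theorems 3 and 4 are proved in Appendix B.

## VI. Implications and Applications

### A. Implication for Interval Dynamic Regret Bounds

Theorem 2 already allows moving comparators. For $\rho\ge0$, extend (3) to
$$\mathcal R_K(v,V;\rho)=\sqrt{v\Big(\rho+\ln\Big(e+\frac Vv\Big)\Big)}+K\Big(\rho+\ln\Big(e+\frac V{K^2}\Big)\Big).$$

**Theorem 5.** *Under Assumptions 1–4, take any $I=[r,s]$ and $u_r,\dots,u_s\in\mathcal X$. Let $\rho=P_I/D$, $F_I^u=\sum_{t\in I}f_t(u_t)$ and $Q_I^u=\min\{V_I,LF_I^u\}$. CHAIR satisfies*
$$\sum_{t\in I}\big(f_t(x_t)-f_t(u_t)\big)\le CD\min\Big\{\mathcal R_K(Q_I^u,Q_{[1,s]};\rho),\ G\sqrt{|I|\big(\rho+\ln(e+s/|I|)\big)}\Big\}.$$
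*Without Assumption 4, the bound holds with $V_I,V_{[1,s]}$ in place of $Q_I^u,Q_{[1,s]}$. The second branch needs only Assumptions 1 and 2.*

In contrast to [1, Thms. 6 and 7], no logarithm multiplies the path length. On $I=[1,T]$ we recover the rate $O(\sqrt{(1+V_T+P_I)(1+P_I)})$ of [19], [21], without knowing $G$, $L$ or $T$.

### B. Application to Stochastically Extended Adversarial Model

In this model [30], [31], $f_t$ is drawn from a distribution that may depend on the past. Let $\mathbb E_t$ denote expectation given the past. Put $\bar f_t=\mathbb E_tf_t$, and suppose $\nabla\bar f_t=\mathbb E_t\nabla f_t$. For $J=[r,s]$, the total of stochastic variance and distribution shift is
$$U_J=\mathbb E\sum_{t=r}^s\sup_{x\in\mathcal X}\mathbb E_t\|\nabla f_t(x)-\nabla\bar f_t(x)\|^2+\mathbb E\sum_{t=r+1}^s\sup_{x\in\mathcal X}\|\nabla\bar f_t(x)-\nabla\bar f_{t-1}(x)\|^2 .$$

**Corollary 1.** *Suppose Assumption 1 holds, $\|\nabla f_t\|\le G$ on $\mathcal X$, and each $\bar f_t$ is convex and $L$-smooth. For every fixed interval $I=[r,s]$ and fixed comparators, CHAIR satisfies*
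$$\mathbb E\sum_{t\in I}\big(f_t(x_t)-f_t(u_t)\big)\le CD\,\mathcal R_K(U_I,U_{[1,s]};P_I/D).$$

Compared with [1, Cor. 1], this bound has no logarithm of the horizon, and only the expected losses need to be smooth. The proof is in Appendix C.

## VII. Conclusions

Among guarantees that preserve the optimal static regret, the optimal gradient-variation interval regret is of order $\sqrt{V_I\log(V_T/V_I)}+\log V_T$. CHAIR attains it with one gradient per round and knowledge of the diameter alone. The optimal additive dependence on $L$ when $LD\gg G$ remains open for one-gradient methods. In particular, we do not know whether $O(D\mathcal R_G+LD^2)$ is attainable.

## Appendix A. Proof of Section IV

We analyze the three components in turn and then combine them. For an interval $J$, let $A_J=\sum_{t\in J}a_t^2$, and let $P_J$ be the path length of the comparators within $J$.

### A. Theoretical Guarantee of Base Algorithm

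**Lemma 1.** *If $J$ lies in one epoch and level $j$ is active throughout $J$, then*
$$\sum_{t\in J}\big(\ell_t(y_j)-\langle\bar g_t,u_t\rangle\big)\le\lambda_j(D+P_J)+\frac{2DA_J}{\lambda_j}.$$

*Proof.* Drop the index $j$. The optimality conditions of the two projections in (5) give
$$2\eta\langle\bar g_t,\hat y_{t+1}-u_t\rangle\le\|u_t-\hat y_t\|^2-\|u_t-\hat y_{t+1}\|^2-\|\hat y_{t+1}-\hat y_t\|^2,$$
$$2\eta\langle m_t,y_t-\hat y_{t+1}\rangle\le\|\hat y_{t+1}-\hat y_t\|^2-\|\hat y_{t+1}-y_t\|^2-\|y_t-\hat y_t\|^2.$$
Projection is nonexpansive, so $\langle\bar g_t-m_t,y_t-\hat y_{t+1}\rangle\le\eta a_t^2$. The triangle and AM–GM inequalities give
$$a_t\|y_t-y_{t-1}\|\le\eta a_t^2+\frac{\|y_t-\hat y_t\|^2+\|\hat y_t-y_{t-1}\|^2}{2\eta}.$$
Let $\Phi_t(u)=(\|u-\hat y_t\|^2+\|\hat y_t-y_{t-1}\|^2)/(2\eta)$. Dividing the first two inequalities by $2\eta$ and adding all four yields
$$\ell_t(y)-\langle\bar g_t,u_t\rangle\le\Phi_t(u_t)-\Phi_{t+1}(u_t)+2\eta a_t^2 .$$
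Sum over $J$, using $0\le\Phi_t\le D^2/\eta$ and $\Phi_t(u_t)-\Phi_t(u_{t-1})\le(D/\eta)\|u_t-u_{t-1}\|$. Substituting $\eta=D/\lambda_j$ gives the claim. ∎

### B. Theoretical Guarantee of Meta Algorithm

The first lemma concerns a single combiner.

**Lemma 2.** *Let $\epsilon\in(0,1]$, and let $[\cdot]$ denote clipping to $[\epsilon,1]$. Suppose $0\le\alpha_t\le1/16$ and $|h_t-\mu_t|\le2\alpha_t$. Starting from values in $[\epsilon,1]$, define $p_t=[\hat p_te^{-\mu_t}]$ and $\hat p_{t+1}=[\hat p_te^{-h_t-16\alpha_t^2}]$. Then, for every interval $J$ and every $q\in[\epsilon,1]$,*
$$\sum_{t\in J}\big(h_t(p_t-q)+\alpha_t|p_t-p_{t-1}|\big)\le q\ln\frac q\epsilon+2+16q\sum_{t\in J}\alpha_t^2 .$$

*Proof.* Let $\mathrm{KL}(q,p)=q\ln(q/p)-q+p$. Applying $\ln x\le x-1$ at $x=\sqrt{p/q}$ shows that $\mathrm{KL}(q,p)\ge(\sqrt q-\sqrt p)^2$.

For real $c$, the point $p^+=[pe^{-c}]$ minimizes $x\mapsto cx+\mathrm{KL}(x,p)$ on $[\epsilon,1]$. Hence, for every $q'\in[\epsilon,1]$,
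$$c(p^+-q')\le(q'-p^+)\ln\frac{p^+}p=\mathrm{KL}(q',p)-\mathrm{KL}(q',p^+)-\mathrm{KL}(p^+,p).$$
Put $c_t=h_t+16\alpha_t^2$ and $\xi_t=c_t-\mu_t$. Apply the last display with $p=\hat p_t$, once for $(c,q')=(c_t,q)$ and once for $(c,q')=(\mu_t,\hat p_{t+1})$. Adding the results gives
$$c_t(p_t-q)\le\mathrm{KL}(q,\hat p_t)-\mathrm{KL}(q,\hat p_{t+1})-\mathrm{KL}(\hat p_{t+1},p_t)-\mathrm{KL}(p_t,\hat p_t)+\xi_t(p_t-\hat p_{t+1}).\tag{11}$$

We have $|\xi_t|\le3\alpha_t\le3/16$. Clipping is nonexpansive on the logarithmic scale, so $|\ln\hat p_{t+1}-\ln p_t|\le|\xi_t|$. Therefore
$$\xi_t(p_t-\hat p_{t+1})\le p_t|\xi_t|(e^{|\xi_t|}-1)\le\tfrac43p_t\xi_t^2\le12\alpha_t^2p_t.\tag{12}$$

Let $\Delta=|\sqrt{p_t}-\sqrt{p_{t-1}}|$ and $H_t=(\sqrt{\hat p_t}-\sqrt{p_{t-1}})^2$. Then
$$\alpha_t|p_t-p_{t-1}|\le2\alpha_t\sqrt{p_t}\,\Delta+\alpha_t\Delta^2\le4\alpha_t^2p_t+\tfrac12\Delta^2\le4\alpha_t^2p_t+\mathrm{KL}(p_t,\hat p_t)+H_t.\tag{13}$$

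Combine (11)–(13) with $\mathrm{KL}(\hat p_{t+1},p_t)\ge H_{t+1}$. The terms $16\alpha_t^2p_t$ on the two sides cancel. With $\Psi_t=\mathrm{KL}(q,\hat p_t)+H_t$, we are left with
$$h_t(p_t-q)+\alpha_t|p_t-p_{t-1}|\le\Psi_t-\Psi_{t+1}+16q\alpha_t^2 .$$
Since $0\le\Psi_t\le q\ln(q/\epsilon)+2$, summing over $J$ proves the lemma. ∎

The next lemma concerns the whole chain within one epoch.

**Lemma 3.** *If $J$ lies in one epoch and level $k$ is active throughout $J$, then*
$$\sum_{t\in J}\langle\bar g_t,x_t-u_t\rangle\le\lambda_k\big(2P_J+(68+23k)D\big)+\frac{6D\,W_J(\lambda_k)}{\lambda_k}.$$

*Proof.* **One level.** Let level $j\ge1$ be active in round $t$. Then $a_t\le B_{t-1}\le\lambda_j$, so $\alpha_{t,j}\le1/16$. Moreover,
$$16D\lambda_j(h_{t,j}-\mu_{t,j})=\langle\bar g_t-m_t,y_{t,j}-z_{t,j-1}\rangle+a_t\big(\|y_{t,j}-y_{t-1,j}\|-\|z_{t,j-1}-z_{t-1,j-1}\|\big).$$
The right side is at most $2Da_t$ in absolute value, so Lemma 2 applies with $\epsilon=4^{-j}$.

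By (6), together with the initialization when $t$ is the first round of the epoch,
$$\begin{aligned}z_{t,j}-z_{t-1,j}={}&(1-p_{t,j})(z_{t,j-1}-z_{t-1,j-1})+p_{t,j}(y_{t,j}-y_{t-1,j})\\&+(p_{t,j}-p_{t-1,j})(y_{t-1,j}-z_{t-1,j-1}).\end{aligned}$$
Taking norms gives
$$\ell_t(z_j)\le\ell_t(z_{j-1})+16D\lambda_j\big(p_{t,j}h_{t,j}+\alpha_{t,j}|p_{t,j}-p_{t-1,j}|\big).$$
For all $j\ge0$, define $R_{t,j}=\ell_t(z_{\min\{j,n_t\}})-\langle\bar g_t,u_t\rangle$. Let $J'\subseteq J$ be an interval on which level $j\ge1$ is active, and let $q\in[4^{-j},1]$. Lemma 2 followed by Lemma 1 yields
$$\sum_{t\in J'}R_{t,j}\le(1-q)\sum_{t\in J'}R_{t,j-1}+\lambda_j\big(P_J+33D+16Dq\ln(4^jq)\big)+\frac{3qDA_J}{\lambda_j}.\tag{14}$$

**Induction over levels.** Let $M_j$ be the maximum of $\sum_{t\in J'}R_{t,j}$ over all intervals $J'\subseteq J$, including the empty one. Use (14) with $q=1$ if $k\ge1$, and Lemma 1 if $k=0$. Since $16\ln4\le23$,
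$$M_k\le\lambda_k\big(P_J+(33+23k)D\big)+3DA_J/\lambda_k .$$

Now let $j>k$ and $q=4^{-j}$. Then $q/\lambda_j=2^{-j}/\Lambda\le2^{-j}/\lambda_k$, so the last two terms of (14) total at most
$$E_j:=\lambda_j(P_J+33D)+3\cdot2^{-j}DA_J/\lambda_k .$$
Because $n_t$ is nonincreasing, any interval $J'\subseteq J$ splits into a prefix on which level $j$ is active and a suffix $J''$ on which $R_{t,j}=R_{t,j-1}$. Either part may be empty. Applying (14) to the prefix gives
$$\sum_{t\in J'}R_{t,j}\le(1-q)\sum_{t\in J'}R_{t,j-1}+q\sum_{t\in J''}R_{t,j-1}+E_j\le M_{j-1}+E_j .$$
Thus $M_j\le M_{j-1}+E_j$. Sum this for $k<j\le\max_{t\in J}n_t$, using $\sum_{j>k}\lambda_j\le\lambda_k$ and $\sum_{j>k}2^{-j}\le1$. We obtain
$$\sum_{t\in J}\big(\ell_t(z_{n_t})-\langle\bar g_t,u_t\rangle\big)\le\lambda_k\big(2P_J+(66+23k)D\big)+6DA_J/\lambda_k .$$

**The played trajectory.** We have $\ell_t(x)=\ell_t(z_{n_t})$ unless round $t-1$ lies in the same epoch and $n_t<n_{t-1}$. In such a round, the difference is at most $Da_t\le D\lambda_{n_t}$. These rounds have distinct values $n_t\ge k$, so the differences sum to at most $2D\lambda_k$. Hence
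$$\sum_{t\in J}\langle\bar g_t,x_t-u_t\rangle\le\lambda_k\big(2P_J+(68+23k)D\big)+\frac{6D}{\lambda_k}\sum_{t\in J}a_t\Big(a_t-\frac{\lambda_kb_t}{6D}\Big).$$
The last sum is at most $W_J(\lambda_k)$. ∎

### C. Theoretical Guarantee of Schedule and Proof of Theorem 2

Let $\Lambda_t$ be the scale in force in round $t$, with $\Lambda_t=0$ before the first epoch.

**Lemma 4.** *For every $\lambda\ge B_{t-1}$, we have $\Lambda_t\le2\max\{\lambda,\sqrt{W_{[1,t]}(\lambda)}\}$.*

*Proof.* We may assume $\Lambda_t>0$. Let $\tau<t$ be the last round in which Step 4 changed the scale, so that $\Lambda_t=\max\{2\Lambda_\tau,B_\tau\}$. If $\Lambda_\tau\le\lambda$, then $\Lambda_t\le2\lambda$.

Otherwise $B_\tau\le\lambda<\Lambda_\tau$, so the change was caused by $Z>\Lambda_\tau^2$. Then $\Lambda_t=2\Lambda_\tau$ and $\Lambda_\tau^2<W_{[1,t]}(\Lambda_\tau)\le W_{[1,t]}(\lambda)$. ∎

*Proof of Theorem 2.* Replacing $g_t$ by $\bar g_t$ changes the left side of (9) by at most $D\sum_{t\in I}(B_t-B_{t-1})\le D\lambda$. Before the first epoch, $\bar g_t=m_t=0$. Split the remaining rounds of $I$ into pieces, one for each epoch. Consider a piece $J$ whose epoch has scale $\Lambda$.

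**Pieces with $\Lambda\le\lambda$.** The counter $Z$ is at most $\Lambda^2$ before each round and grows by at most $a_t^2\le\Lambda^2$ in that round. Hence $W_J(\Lambda)\le2\Lambda^2$. Lemma 3 with $k=0$ bounds the contribution of $J$ by $2\lambda P_J+80D\Lambda$. Scales at least double between epochs, so the terms $80D\Lambda$ sum to at most $160D\lambda$.

**Pieces with $\Lambda>\lambda$.** Let $k=\lfloor\log_2(\Lambda/\lambda)\rfloor$. Then $B_s\le\lambda\le\lambda_k<2\lambda$, so level $k$ is active on $J$. Lemma 3 bounds the contribution of $J$ by
$$4\lambda P_J+\frac{6D\,W_J(\lambda)}\lambda+2D\lambda\Big(68+23\log_2\frac\Lambda\lambda\Big).\tag{15}$$

Suppose $J$ is neither the first nor the last piece of $I$. Then $J$ is a complete epoch. Since $B_s<\Lambda$, it ended because of the counter, so $W_J(\lambda)\ge W_J(\Lambda)>\Lambda^2$. As $68+23\log_2x\le68x^2$ for $x\ge1$, the last term of (15) is at most $136D\,W_J(\lambda)/\lambda$.

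For the first and last pieces, we use $\Lambda\le\Lambda_s$ instead. Adding all contributions, and writing $\log_2^+x=\log_2\max\{1,x\}$, we obtain
$$\sum_{t\in I}\langle g_t,x_t-u_t\rangle\le\lambda\Big[4P_I+433D+92D\log_2^+\frac{\Lambda_s}\lambda\Big]+\frac{142D\,W_I(\lambda)}\lambda .\tag{16}$$
By Lemma 4, $\log_2^+(\Lambda_s/\lambda)\le1+\frac12\log_2(1+W_{[1,s]}(\lambda)/\lambda^2)$. Since $46/\ln2\le67$, this proves (9). ∎

### D. Proof of Theorems 1 and 5

We prove Theorem 5. The regret bounds of Theorem 1 follow by taking every $u_t$ to be the best fixed point on $I$. Let $R=\sum_{t\in I}(f_t(x_t)-f_t(u_t))$. By convexity, $R$ is at most the left side of (9). We may assume $R>0$. Note that $B_s\le2G$.

**The global term.** Let $\lambda\ge3344K$. Proposition 1(2) gives $W_{[1,s]}(\lambda)\le\lambda^2+V_{[1,s]}$.

Under Assumption 4, put $S=\sum_{t\le s}f_t(x_t)$. Apply (9) on $[1,s]$ with the best fixed comparator. Using $\ln(1+x)\le x$ and Proposition 1(3),
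$$S-F_{[1,s]}\le525D\lambda+\frac{209D}\lambda(\lambda^2+8LS)\le734D\lambda+\frac S2 .$$
Thus $S\le2F_{[1,s]}+1468D\lambda$. Proposition 1(3) then gives $W_{[1,s]}(\lambda)\le5\lambda^2+16LF_{[1,s]}$.

Together, the two bounds show that $W_{[1,s]}(\lambda)\le5\lambda^2+16Q_{[1,s]}$. Hence (9) gives
$$R\le CD\lambda\Big(\rho+\ln\Big(e+\frac{Q_{[1,s]}}{\lambda^2}\Big)\Big)+\frac{142D\,W_I(\lambda)}\lambda .\tag{17}$$

**Gradient-variation and small-loss bounds.** By Proposition 1(2), the last term of (17) is at most $142D\lambda+142DV_I/\lambda$. By Proposition 1(3), it is also at most
$$142D\lambda+\frac{1136DL(F_I^u+R)}\lambda\le142D\lambda+\frac{1136DLF_I^u}\lambda+\frac R2 .$$
Consequently, for all $\lambda\ge3344K$,
$$R\le CD\Big[\lambda\Big(\rho+\ln\Big(e+\frac{Q_{[1,s]}}{\lambda^2}\Big)\Big)+\frac{Q_I^u}\lambda\Big].$$
Lemma 5 in Appendix D, together with $\mathcal R_{3344K}\le3344\,\mathcal R_K$, gives the first branch. Without Assumption 4, omit the steps that use Proposition 1(3).

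**Worst-case bound.** Let $n=|I|$ and $\beta=\rho+\ln(e+s/n)\ge1$. Apply (9), Proposition 1(1) and Lemma 5 over the range $\lambda\ge2G$:
$$R\le CGD\big(\sqrt{n\beta}+\rho+\ln(e+s)\big)\le CGD\big(\sqrt{n\beta}+\beta+\ln n\big).$$
If $\beta\le n$, the last bracket is at most $3\sqrt{n\beta}$. If $\beta>n$, then $R\le GDn\le GD\sqrt{n\beta}$ directly.

**Number of base learners.** Take $\lambda=B_{t-1}$ in Lemma 4. Since $W_{[1,t]}(\lambda)\le tB_{t-1}^2$, we get $\Lambda_t\le2\sqrt t\,B_{t-1}$. Hence $n_t+1\le2+\frac12\log_2t$. ∎

## Appendix B. Proof of Section V

### A. Proof of Theorem 3

By rescaling, assume $G=D=1$. Choose $x^-,x^+\in\mathcal X$ at distance one, and let $\pi(x)=\langle x-x^-,x^+-x^-\rangle$. By Cauchy–Schwarz, both $\pi(x)$ and $1-\pi(x)=\langle x^+-x,x^+-x^-\rangle$ are at most one on $\mathcal X$. So $\pi$ maps $\mathcal X$ into $[0,1]$.

Given signs $\omega_t\in\{-1,1\}$, let $f_t=\pi$ if $\omega_t=-1$, and $f_t=1-\pi$ otherwise. Writing $\pi_t=\pi(x_t)$, we have
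$$f_t(x_t)-f_t(u)=\omega_t(\pi(u)-\pi_t).$$
Every interval satisfies $V_I\le4(|I|-1)$. In particular, $V_{[1,T]}\le V$. Note also that $T>V/4$.

**The case $N<e^{48}$.** Draw the signs independently and uniformly, and let $S=\sum_t\omega_t$. The expected regret on $[1,T]$ is $\frac12\mathbb E|S|$. Since $\mathbb ES^2=T$ and $\mathbb ES^4\le3T^2$, Hölder's inequality gives $\mathbb E|S|\ge\sqrt{T/3}$. Some sequence therefore has expected regret at least $\sqrt V/7$, and alternative 1 holds for any $c\le e^{-12}/7$.

From now on, assume $\kappa:=(\ln N)/48\ge1$.

**A change of measure.** Fix an integer $1\le n\le T$ and $\beta\in(0,1/2]$, and put $\theta=\beta Te^{-12n\beta^2}/8$. Suppose that the expected regret on $[1,T]$ is at most $\theta$ for every sign sequence.

Under $\mathbb P_0$, let the signs be independent with mean $-\beta$ and independent of the learner's randomness. Since $\pi_t$ is independent of $\omega_t$, comparison with $x^-$ gives $\beta\sum_t\mathbb E_0\pi_t\le\theta$. The horizon contains at least $T/(2n)$ disjoint intervals of length $n$. On one of them, say $I$, the average $\bar\pi=n^{-1}\sum_{t\in I}\pi_t$ satisfies $\mathbb E_0\bar\pi\le2\theta/(\beta T)$.

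Define $\mathbb P_1$ by changing the mean of the signs in $I$ to $2\beta$. Then
$$\mathbb E_0\Big[\Big(\frac{d\mathbb P_1}{d\mathbb P_0}\Big)^2\Big]=\Big(1+\frac{9\beta^2}{1-\beta^2}\Big)^n\le e^{12n\beta^2}.$$
By Cauchy–Schwarz and $\bar\pi^2\le\bar\pi$, we get $(\mathbb E_1\bar\pi)^2\le e^{12n\beta^2}\,\mathbb E_0\bar\pi\le1/4$. Comparison with $x^+$ now gives
$$\mathbb E_1[\text{I-Reg}_I]\ge2\beta n(1-\mathbb E_1\bar\pi)\ge\beta n .$$

We have proved a dichotomy. Either some sequence has expected regret above $\theta$ on $[1,T]$, or some sequence in the support of $\mathbb P_1$ has expected regret at least $\beta n$ on $I$.

**Choice of parameters.**

- If $v\le16\kappa$, take $\beta=1/2$ and $n=\lfloor4\kappa\rfloor\le N<T$. Under $\mathbb P_1$, all signs in $I$ equal one, so $V_I=0$. Also $\beta n\ge\kappa\ge(\sqrt{v\kappa}+\kappa)/5$.
- If $v>16\kappa$, take $n=\lfloor v/4\rfloor+1\le T$ and $\beta=\sqrt{\kappa/n}<1/2$. Then $V_I\le v$, and $\beta n\ge\sqrt{v\kappa}/2\ge(\sqrt{v\kappa}+\kappa)/5$.

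In both cases, $n\beta^2\le\kappa$ and $\beta\ge1/\sqrt{v+4}$. Hence
$$\theta\ge\frac{V\,N^{-1/4}}{32\sqrt{v+4}}=\frac{\sqrt V\,N^{1/4}}{32},$$
so the first half of the dichotomy gives alternative 1.

For the second half, use $V=N(v+4)$ and $\ln(1+v)\le\sqrt v$ to get
$$\ln(e+V)\le48\kappa+2+\sqrt v .$$
For $v>0$, we also have
$$v\ln(e+V/v)\le v\ln(e+N)+v\ln(1+4/v)\le49v\kappa+4 .$$
Thus $\mathcal R_1(v,V)\le52(\sqrt{v\kappa}+\kappa)\le260\,\beta n$, which gives alternative 2. ∎

### B. Proof of Theorem 4

Given the state before round $t$, equations (5) and (6) define the decision as a continuous function $X_t(m)\in\mathcal X$ of the optimism $m$. This function is constant if $B_{t-1}=0$. For any continuous $\varphi:\mathcal X\to\mathbb R^d$, Brouwer's theorem provides a point $x_t\in\mathcal X$ with $x_t=X_t(\varphi(x_t))$. The learner can therefore use the optimism $m_t=\varphi(x_t)$ whenever it knows $\varphi$. Set $f_0=0$.

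**Part (a).** Use $g_t=\nabla f_t(x_t)$ and $m_t=\nabla f_{t-1}(x_t)$. If $B_{t-1}=0$, then $x_1=\dots=x_t=x_0$, and so $m_t=g_{t-1}=m_{t-1}=\dots=m_1=0$. Theorem 2 therefore applies.

We have $B_s\le2G$ and $w_t(\lambda)\le\|\nabla f_t(x_t)-\nabla f_{t-1}(x_t)\|^2$. Hence $W_J(\lambda)\le\lambda^2+V_J$ for all $\lambda\ge2G$. The claim follows from (9) and Lemma 5.

**Part (b).** Let $\gamma=284L^2D/G$. We use the gradient correction of [21] and include the same correction in the optimism:
$$g_t=\nabla f_t(x_t)+\gamma(x_t-x_{t-1}),\qquad m_t=\nabla f_{t-1}(x_{t-1})+\gamma(x_t-x_{t-1}).$$
Finding the fixed point requires no further gradient query. If $B_{t-1}=0$, then $x_t=x_{t-1}$ and all earlier gradients vanish, so $m_t=0$.

The difference $g_t-m_t$ is still $\nabla f_t(x_t)-\nabla f_{t-1}(x_{t-1})$. Hence $B_s\le2G$, and the proof of Proposition 1(2) applies unchanged. Lemma 4 with $\lambda=12K$ then gives $\Lambda_s\le2\sqrt{144K^2+V_{[1,s]}}$. Using $\ln(1+x^2)\le x$ for $x\ge0$, we get, for every $\lambda>0$,
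$$\lambda\log_2^+(\Lambda_s/\lambda)\le C\lambda\ln\big(e+V_{[1,s]}/\lambda^2\big)+CK .$$

For $u\in\mathcal X$, the identity $2\langle x_t-x_{t-1},x_t-u\rangle=\|x_t-u\|^2-\|x_{t-1}-u\|^2+b_t^2$ gives
$$\sum_{t\in I}\langle\nabla f_t(x_t),x_t-u\rangle\le\sum_{t\in I}\langle g_t,x_t-u\rangle+\frac{\gamma D^2}2-\frac\gamma2\sum_{t\in I}b_t^2 .$$
Bound the first sum on the right by (16). For $\lambda\ge2G$, we have $W_I(\lambda)\le\lambda^2+2V_I+2L^2\sum_{t\in I}b_t^2$ and $284DL^2/\lambda\le\gamma/2$. The movement terms therefore sum to at most zero, and
$$\text{I-Reg}_I\le CD\Big[\lambda\ln\Big(e+\frac{V_{[1,s]}}{\lambda^2}\Big)+\frac{V_I}\lambda\Big]+CKD+\frac{142L^2D^3}G .$$
Lemma 5 and the inequality $KD\le2GD+L^2D^3/G$ complete the proof. ∎

## Appendix C. Proof for Stochastically Extended Adversarial Model

*Proof of Corollary 1.* Let $\zeta_t=g_t-\nabla\bar f_t(x_t)$. For $t\ge2$, we have $a_t\le\delta_t'+Lb_t$, where
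$$\delta_t'=\|\zeta_t\|+\|\zeta_{t-1}\|+\sup_{x\in\mathcal X}\|\nabla\bar f_t(x)-\nabla\bar f_{t-1}(x)\| .$$
Fix a deterministic $\lambda\ge12K$. As in (10), $w_t(\lambda)\le(\delta_t')^2$. Since $x_t$ is determined by the past, it follows that $\mathbb EW_J(\lambda)\le\lambda^2+6U_J$.

Convexity of $\bar f_t$ and unbiasedness give $\mathbb E[f_t(x_t)-f_t(u_t)]\le\mathbb E\langle g_t,x_t-u_t\rangle$. Take expectations in (9) and apply Jensen's inequality to the logarithm. The expected regret is then at most
$$CD\Big[\lambda\Big(\frac{P_I}D+\ln\Big(e+\frac{U_{[1,s]}}{\lambda^2}\Big)\Big)+\frac{U_I}\lambda\Big].$$
Lemma 5 gives the claim. ∎

## Appendix D. Supporting Lemma

**Lemma 5.** *For all $v,V,\rho\ge0$ and $K>0$,*
$$\inf_{\lambda\ge K}\Big\{\lambda\Big(\rho+\ln\Big(e+\frac V{\lambda^2}\Big)\Big)+\frac v\lambda\Big\}\le3\,\mathcal R_K(v,V;\rho).$$

*Proof.* If $v=0$, take $\lambda=K$. Otherwise let $\beta=\rho+\ln(e+V/v)\ge1$ and $\lambda_*=\sqrt{v/\beta}$.

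If $\lambda_*\le K$, take $\lambda=K$ and use $v/K\le\sqrt{v\beta}$.

If $\lambda_*>K$, take $\lambda=\lambda_*$. Then $\rho+\ln(e+\beta V/v)\le\beta+\ln\beta\le2\beta$, so the expression is at most $3\sqrt{v\beta}$. ∎
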